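# On the Identifiability of Deep Recurrent Networks and State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For many feedforward architectures, the function computed by a generic network determines its layers. The classical recurrent counterpart covers one layer with a prescribed activation, and does not extend to the deep gated and state-space models now in use. We prove identifiability at every depth for recurrent stacks whose input, output and hidden streams have a common width. Under an explicit condition on first and second derivatives, any stack of the same size that computes the same function has the same hidden streams, up to position-wise changes of coordinates. The competing stack may use arbitrary smooth layers. The condition holds for almost all parameters of residual stacks that alternate multilayer perceptrons with time-invariant, selective, gated or contractive Elman recurrences. For diagonal recurrences, the function also determines the depth, every recurrent unit and every forget gate. For a standard deep state-space model, it determines all weights up to permutations and rescalings. Finally, we split a stack into its layers with polynomially many exact arithmetic operations.

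## 1 Introduction

A network is *identifiable* if its function determines its internal structure up to unavoidable symmetries. Identifiability is what makes a hidden representation a property of the function rather than of one implementation. It is known for shallow and deep tanh networks (Sussmann, 1992; Fefferman, 1994), and it has recently been established for broad classes of ReLU and polynomial networks (Grillo and Montúfar, 2026; Dahlgren et al., 2026). These proofs rely on the form of the activation. Some such restriction is necessary, since a composition of arbitrary smooth maps does not reveal its factors.

Less is known about recurrent networks. Albertini and Sontag (1993) proved that function determines form for one recurrent layer whose units all receive the input. Current sequence models are deep, and they combine linear recurrences with gates, normalization and multilayer perceptrons (MLPs) (Gu et al., 2022; Orvieto et al., 2023; Gu and Dao, 2023). Depth creates a real ambiguity: linear filters can be regrouped, so a deep linear RNN does not determine which layer holds which part of its memory. Does the function of a deep *nonlinear* recurrent network determine its layers?

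We show that it generically does, and that the nonlinearities need not be known. The argument uses the triangular structure of a stack twice. When the network runs on its input, the lower layers evolve independently of the upper ones. When it is inverted and run on its output, the upper layers evolve independently of the lower ones. A second-order interaction between adjacent layers makes both structures unique, and together they isolate each layer.

We establish the following results.

- A stack satisfying an explicit *rigidity* condition has a unique decomposition into smooth layers of the given sizes (Theorem 1). Almost all parameters of a broad class of architectures are rigid (Theorem 2).
- For diagonal recurrences, the function determines the depth, the layer sizes, the units and the forget gates (Theorem 3). For a standard state-space model (SSM), it determines the weights (Corollary 1). One scalar input and one scalar output already reveal the depth and layer sizes (Corollary 2).
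- The layers can be computed, to any fixed Taylor order, from derivatives of the input-output map with polynomially many operations (Theorem 4).

**Related work.** Feedforward results such as those of Vlačić and Bölcskei (2021) and Kohn et al. (2026) concern networks built from affine maps and a specified class of scalar activations. They do not cover gates, normalization or arbitrary competing layers. Roeder et al. (2021) identify a model's final representation. Tolle et al. (2026) identify the latent variables of a stochastic state-space model using interventions. We identify the intermediate layers of a deterministic network.

In system theory, uniqueness is known for cascades of filters and powers (Smith and Rugh, 1974), and for one nonlinearity between two filters (Boyd and Chua, 1983). Bart et al. (1980) describe the minimal factorizations of a linear system by pairs of invariant subspaces, one for the system and one for its inverse. Invariant foliations play this role for nonlinear systems (Krener, 1977; Ball and Petersen, 2003). We take the idea of pairing a system with its inverse from this literature. Our contribution is to show that, in a generic nonlinear stack, the pair is unique.

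## 2 Preliminaries

**Notation.** We write $[L]=\{1,\dots,L\}$, and $\partial f$, $\partial^2f$ for first and second derivatives. They are evaluated at the origin unless a point is given, and extended multilinearly to complex vectors. Primes mark the objects of a second network, except on the scalar activation $\sigma$.

**Models.**

**Definition 1 (Stack).** A stack $\Sigma$ of width $d$ and depth $L$ has states $s^l\in\mathbb R^{n_l}$ with $n_l\ge1$, streams $u^l\in\mathbb R^d$, and smooth layers $(f^l,h^l)$. It maps inputs $x_t=u^0_t$ to outputs $y_t=u^L_t$ by
$$s^l_t=f^l(s^l_{t-1},u^{l-1}_t),\qquad u^l_t=h^l(s^l_{t-1},u^{l-1}_t),\qquad l\in[L].$$
We set $N_l=n_1+\dots+n_l$ and $N=N_L$.

We fix a constant input and assume that each stack comes with a *resting state*, which this input leaves unchanged. Two stacks *agree* if, started from rest, they give the same outputs on all sequences sufficiently close to the constant one. Our proofs use only sequences of length $2N+1$. If two stacks compute the same function from initial states that converge to rest, then they agree, as one sees by prepending a long constant input.

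**Definition 2 (Equivalence).** Two stacks with the same layer sizes are *equivalent* if there are local diffeomorphisms $\Gamma_l$ and $\psi_l$, matching resting values, with $\psi_0=\psi_L=\mathrm{id}$ and
$$f'^l(\Gamma_l(s),\psi_{l-1}(u))=\Gamma_l(f^l(s,u)),\qquad h'^l(\Gamma_l(s),\psi_{l-1}(u))=\psi_l(h^l(s,u)).\tag{1}$$

Equivalent stacks agree, so equivalence is the strongest possible conclusion when layers are arbitrary.

**Definition 3 (Diagonal stack).** A layer is *diagonal* if, in fixed real or complex linear coordinates called *units*, its update is $s_i\leftarrow a_i(u)s_i+g_i(u)$ with $|a_i(u)|<1$. We call $a_i$ a *forget gate*. The output map is unrestricted. A stack is diagonal if all its layers are.

For genericity statements, a layer is a *block*: a recurrent mixer with output $v$, followed by a residual MLP
$$m(v)=v+V\sigma(W\nu(v)+b).$$
The MLP has at least one neuron and free parameters $V,W,b$. The activation $\sigma$ is analytic and not affine. The map $\nu$ is fixed, analytic and has invertible Jacobian. Examples are the identity and RMS normalization with a positive stabilizing constant.

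**Definition 4 (Admissible mixer).** A family of mixers is *admissible* if the following hold.

1. Its parameter set is open and connected, and its maps are jointly analytic in parameters, state and input. Each constant input $\bar u$ has a resting state that is analytic in $\bar u$ and the parameters.
2. There are matrices $\Lambda,U,K$ such that, for every $\bar u$ and all $\rho,\varepsilon\in(0,1)$, some parameter value has at rest the linearization
$$s_t=\rho\Lambda s_{t-1}+Uu_t,\qquad v_t=u_t+\varepsilon Ks_t.$$
The eigenvalues of $\Lambda$ are simple and nonzero, and $\ell UKr\ne0$ for the left and right eigenvectors $\ell,r$ of each eigenvalue.

The second condition asks that the family contain a weakly coupled linear SSM to first order. The following residual mixers qualify.

- *Time-invariant SSMs* with stable real or complex diagonal recurrence have the required form already.
- *Selective SSMs* update $s_{ij}\leftarrow e^{-\Delta_i\alpha_{ij}}s_{ij}+\Delta_i\beta_jz_i$, with $\alpha_{ij}>0$, and add to $u$ a gated projection of $(\sum_j\gamma_js_{ij})_i$. Here $\beta,\gamma,z$ are affine in $\nu(u)$, and $\Delta$ is the softplus of such a map. Making $\Delta,\beta,\gamma$ and the output gate constant gives a time-invariant SSM with freely chosen decays.
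- *Gated recurrences* $s\leftarrow a\odot s+(1-a)\odot z$, with sigmoid gates and a linear readout, reduce to the first case when $a$ is constant.
- *Elman layers* $s\leftarrow\tanh(Ms+Uu+c)$, with $\|M\|_2<1$ and a linear readout, have the required linearization when $M=\rho\Lambda$ and $c=-U\bar u$.

## 3 Theoretical Results

Translate all resting values to the origin. Concatenating the states turns a stack into one system
$$s_t=f(s_{t-1},x_t),\qquad y_t=h(s_{t-1},x_t),$$
whose state Jacobian is block lower triangular. Lizaire et al. (2026) use this representation to compare deep and shallow linear RNNs. Write $\partial f=(A\ \ B)$ and $\partial h=(C\ \ D)$.

If $D$ is invertible, we can solve $h(s,x)=y$ locally as $x=h^\times(s,y)$, and set $f^\times(s,y)=f(s,h^\times(s,y))$. This defines the *inverse* $\Sigma^\times$. It is a stack with the same states, made of the inverted layers in reverse order. The *poles* of $\Sigma$ are the eigenvalues of $A$. Its *zeros* are the poles of $\Sigma^\times$, which are the eigenvalues of $A^\times=A-BD^{-1}C$. By triangularity, the poles and zeros of a stack are those of its layers.

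**Definition 5 (Rigidity).** A stack is *regular* if $D$ is invertible and its poles and zeros are $2N$ distinct nonzero numbers.

Let $\lambda\ne\mu$ be poles, with $r_\lambda$ a right and $\ell_\mu$ a left eigenvector of $A$. The *pole graph* has an edge $\lambda\to\mu$ if some complex pair $(s,x)$ satisfies
$$As+Bx=\frac\mu\lambda\,s\qquad\text{and}\qquad \ell_\mu\,\partial^2f[(r_\lambda,0),(s,x)]\neq0.\tag{2}$$
A stack is *chained* if every pole of each layer has an edge to every pole of the next layer. It is *rigid* if it is regular and both $\Sigma$ and $\Sigma^\times$ are chained.

An edge means that a signal proportional to $(\mu/\lambda)^t$, multiplied by the free response $\lambda^t$, excites the mode $\mu^t$. Like a resonant term in a Poincaré normal form, this interaction survives every change of state coordinates.

### 3.1 Arbitrary Layers: The Function Determines the Hidden Streams

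**Theorem 1.** *Let $\Sigma$ be rigid. Let $\Sigma'$ be any stack of the same width, with at most $N$ state coordinates, that agrees with $\Sigma$. Then:*

1. *$\Sigma'$ has exactly $N$ state coordinates.*
2. *Whenever $N'_{l'}=N_l$, there is a local diffeomorphism $\psi$ such that $u'^{\,l'}_t=\psi(u^l_t)$ near rest.*
3. *If the layer sizes coincide, the stacks are equivalent.*

**Sketch of proof.** The two state spaces are related by a diffeomorphism. The lower states of $\Sigma'$ then form an autonomous summary of the state of $\Sigma$. The modes that such a summary discards are closed under edges, so by counting they are the upper modes of $\Sigma$. The same argument for the inverses identifies the upper states. Finally, the stream can be computed either from the lower state and the input, or from the upper state and the output. This forces $u'$ to depend on $u$ alone. See Appendix A.2.

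Regularity alone does not suffice. For $d=1$, take linear layers with transfer functions $(z-\zeta_l)/(z-\lambda_l)$. Permuting poles and zeros separately gives $(L!)^2$ inequivalent regular stacks with the same function. The restrictions on $\Sigma'$ are also needed. Extra states let it insert a filter followed by its inverse, and a wider stream can carry an extra copy of the input.

Position-wise MLPs are enough to remove the linear ambiguity.

**Theorem 2.** *For every depth and every choice of admissible mixers, a stack of blocks is rigid for Lebesgue-almost all parameters. The mixer type may vary across layers.*

**Sketch of proof.** Rigidity follows from the nonvanishing of finitely many analytic functions of the parameters. One rescaled MLP neuron adds a rank-one quadratic term to a stream while, in the limit, leaving the linearization unchanged. Its contribution to (2) is a product of three factors, each of which is nonzero by linear system theory. See Appendix A.3.

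### 3.2 State-Space Models: The Function Determines Depth, Units and Weights

For diagonal stacks, the layer sizes need not be known, and the changes of coordinates become affine.

**Theorem 3.** *Let $\Sigma$ be rigid and diagonal. Let $\Sigma'$ be a diagonal stack of the same width, with at most $L$ layers and $N$ state coordinates, that agrees with $\Sigma$. Then:*

1. *The stacks have the same depth and layer sizes, and are equivalent.*
2. *After reindexing within each layer, $s'_i=\gamma_is_i+\delta_i$ for constants $\gamma_i\neq0$ and $\delta_i$, and corresponding forget gates take equal values.*
3. *The map $\psi_{l-1}$ is affine if layer $l$ has the form $s\leftarrow\Lambda s+Uu$ in both stacks, with $U$ injective in $\Sigma$. The same holds if its gates have the form $\mathrm{sigmoid}(Uu+c)$ in both stacks, with $U$ injective in $\Sigma$.*

*For analytic layers, the identities in 2 and 3 hold along all input sequences started from rest, of any length and magnitude.*

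**Sketch of proof.** Edges in a diagonal stack always lead to a higher layer, so the pole graph reveals the layers. Theorem 1 then applies. The Jacobian of $\Gamma_l$ is diagonal at rest and stays diagonal along trajectories. Contraction forces its second derivative to vanish. See Appendix A.4.

If $\Sigma'$ is also rigid, the bounds on its size are unnecessary. Theorem 1 gives $N'=N$, and Theorem 3 applies in one direction or the other.

**Corollary 1.** *Consider stacks of blocks*
$$s_t=\Lambda s_{t-1}+Uu_t,\qquad v_t=u_t+Ks_t,\qquad \text{output }\ v_t+V\sigma(Wv_t+b),$$
*with $s_0=0$, with $\Lambda$ real diagonal with entries in $(-1,1)$, and with $n_l\ge d\ge2$. Let $\sigma$ be GELU, SiLU or softplus. For almost every parameter value, every other parameter value with the same function is obtained by permuting and rescaling the state units and permuting the MLP neurons within each block.*

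The depth and layer sizes can be read from much less information.

**Corollary 2.** *Drive a stack of admissible diagonal blocks with inputs $x_t=\xi_te$, where $\xi_t$ is scalar, and observe only $o^\top y_t$. For almost all parameters and almost all $e,o\in\mathbb R^d$, the following holds. Any diagonal stack, with arbitrary internal widths, that has at most $L$ layers and $N$ state coordinates and agrees with this scalar system has exactly $L$ layers and the same poles in each layer.*

Both corollaries are proved in Appendix A.5.

### 3.3 Reconstruction: Splitting a Stack into Its Layers

We count exact arithmetic operations and zero tests, and allow the computation of the eigenvalues of two $N\times N$ matrices.

**Theorem 4.** *Fix $k\ge2$. Suppose we are given the layer sizes of a rigid stack and the order-$k$ Taylor polynomial of its response from rest to sequences of length $2N+1$. Then we can compute the order-$k$ Taylor polynomials of all layers of an equivalent stack with a number of operations polynomial in $N$ and $d$. For a diagonal stack, knowing $N$ replaces knowing the layer sizes.*

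**Sketch of proof.** We construct a realization, as Ho and Kalman (1966) do for linear systems, and compute the pole graphs of the system and its inverse. These assign poles and zeros to layers. Linear equations then give the projections onto each layer's state. See Appendix A.6.

The degree of the polynomial does not depend on the depth.

## 4 Conclusion

A generic nonlinear recurrent stack of constant width is determined, layer by layer, by its function. For diagonal recurrences this extends to individual units and gates, and for a standard SSM to all weights.

Several cases remain open. Apart from Corollary 2, we assume continuous inputs and outputs of the full stream width. Regularity excludes short convolutions, which have zero poles, and layers whose units share a decay, as in linear attention. Our genericity proof does not cover ReLU. Finally, the reconstruction uses exact data, and we give no bound on its sensitivity to noise.

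## A Proofs of Theoretical Results

### A.1 Preliminaries for Proofs

Maps are considered on sufficiently small neighborhoods of the origin unless stated otherwise. For an input word $\omega$, let $f_\omega(s)$ be the state reached from $s$. Let $R(\omega)=f_\omega(0)$ for words of length $N$. Let $O(s)$ list the outputs produced from $s$ by $N$ zero inputs.

A system is *controllable* if $\partial R$ is onto, and *observable* if $\partial O$ is injective. We use the Hautus test (Sontag, 1998). Controllability holds exactly when $\ell B\ne0$ for every left eigenvector $\ell$ of $A$. Observability holds exactly when $Cr\neq0$ for every right eigenvector $r$.

**Lemma 1.** *A regular stack is controllable and observable. Its inverse, and every run of consecutive layers, are regular. Its transfer function $G(z)=D+C(zI-A)^{-1}B$ is invertible whenever $z$ is neither a pole nor a zero.*

*Proof.* An eigenvector with $\ell B=0$ or $Cr=0$ is also an eigenvector of $A^\times$ with the same eigenvalue, which regularity excludes. Inversion exchanges poles and zeros. A run of layers has a subset of the poles and zeros, and its direct term is a square factor of $D$. Finally, Schur complements give
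$$\det G(z)=\det D\,\frac{\det(zI-A^\times)}{\det(zI-A)}.\qquad\square$$

Lemmas 2 to 4 allow any input and output dimensions. Lemma 2 is a local, discrete-time form of the uniqueness of minimal realizations (Sussmann, 1977).

**Lemma 2.** *Let $(f,h)$ be controllable and observable, of dimension $N$. Suppose it agrees with a system $(f',h')$ of dimension $N'\le N$. Then $N'=N$, and there is a local diffeomorphism $\Gamma$ with*
$$f'(\Gamma(s),x)=\Gamma(f(s,x)),\qquad h'(\Gamma(s),x)=h(s,x).$$

*Proof.* Define $R'$ and $O'$ using $N$ steps. Agreement gives $O'\circ R'=O\circ R$, whose derivative has rank $N$. Hence $N'=N$, and $O'$ is an immersion, so it is locally injective.

Choose a local right inverse $\varsigma$ of $R$ with $\varsigma(0)=0$, and set $\Gamma=R'\circ\varsigma$. Then $O'\circ\Gamma=O$, so $\partial\Gamma$ is invertible.

Feed both systems the word $\varsigma(s)$, then $x$, then $N$ zeros. The output at time $N+1$ gives the identity for $h$. The remaining outputs give
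$$O'(f'(\Gamma(s),x))=O(f(s,x))=O'(\Gamma(f(s,x))).$$
Injectivity of $O'$ gives the identity for $f$. $\square$

A *quotient* of $f$ is a submersion $\pi$ with $\pi(0)=0$ such that $\pi(f(s,x))=\tilde f(\pi(s),x)$ for some smooth $\tilde f$. A set of poles is *closed* if no edge leaves it.

**Lemma 3.** *Let $\pi$ be a quotient of a system with simple nonzero poles. The complexification of $\ker\partial\pi$ is spanned by the eigenvectors of a closed set of poles. If $\pi$ is a diffeomorphism, then $f$ and $\tilde f$ have the same pole graph.*

*Proof.* Put $\Pi=\partial\pi$ and $\partial\tilde f=(\tilde A\ \ \tilde B)$. Then $\Pi A=\tilde A\Pi$ and $\Pi B=\tilde B$.

Suppose $Ar=\lambda r$ and $As+Bx=(\mu/\lambda)s$. Differentiating the quotient identity along $(r,0)$ and $(s,x)$ gives
$$\mu\,\partial^2\pi[r,s]+\Pi\,\partial^2f[(r,0),(s,x)]=\tilde A\,\partial^2\pi[r,s]+\partial^2\tilde f[(\Pi r,0),(\Pi s,x)].$$
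Multiply by any $\tilde\ell$ with $\tilde\ell\tilde A=\mu\tilde\ell$. The terms containing $\partial^2\pi$ cancel, leaving
$$\tilde\ell\,\Pi\,\partial^2f[(r,0),(s,x)]=\tilde\ell\,\partial^2\tilde f[(\Pi r,0),(\Pi s,x)].\tag{3}$$
When $\Pi$ is invertible, this identifies the two pole graphs.

In general, $\ker\Pi$ is $A$-invariant. Its complexification is therefore spanned by the $r_\lambda$ with $\lambda$ in some set $S$. Let $\lambda\in S$ and $\mu\notin S$. The covector $\ell_\mu$ vanishes on $\ker\Pi$, so $\ell_\mu=\tilde\ell\,\Pi$ for some $\tilde\ell$. Since $\Pi$ is onto, $\tilde\ell\tilde A=\mu\tilde\ell$. The right side of (3) vanishes for $r=r_\lambda$, so there is no edge $\lambda\to\mu$. $\square$

**Lemma 4.** *Suppose the system is controllable and $A$ is invertible. If two quotients satisfy $\ker\partial\pi_1=\ker\partial\pi_2$, then $\pi_2=\gamma\circ\pi_1$ for a local diffeomorphism $\gamma$.*

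*Proof.* Let $E$ be the common kernel, and let $\pi$ be either quotient. For a small word $\omega$ of length $N$, differentiating $\pi\circ f_\omega=\tilde f_\omega\circ\pi$ gives
$$\partial\pi(R(\omega))\;\partial f_\omega(0)\,E=0.\tag{4}$$
The matrix $\partial f_\omega(0)$ is close to $A^N$, so it is invertible. Comparing dimensions gives $\ker\partial\pi(R(\omega))=\partial f_\omega(0)E$.

The points $R(\omega)$ fill a neighborhood of the origin. The two submersions therefore have the same kernels throughout this neighborhood, and hence the same local fibers. $\square$

**Lemma 5.** *In a regular chained stack, every quotient with values in $\mathbb R^{N_l}$ has the form $\gamma(s^1,\dots,s^l)$ for a local diffeomorphism $\gamma$.*

*Proof.* By Lemma 3, the kernel at the origin corresponds to a closed set $S$ of $N-N_l$ poles. Suppose $S$ contained a pole of one of the first $l$ layers. Chaining would then force it to contain all $N-N_l$ poles of the later layers as well, which is too many.

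Thus $S$ consists of the poles of the later layers. By triangularity, their eigenvectors span $\{s^1=\dots=s^l=0\}$. The projection onto $(s^1,\dots,s^l)$ is a quotient with this kernel, so Lemma 4 applies. $\square$

### A.2 Proof of Theorem 1

Lemmas 1 and 2 give $N'=N$ and a conjugacy $\Gamma$. Statement 2 is immediate for $l=L$, so suppose $N'_{l'}=N_l<N$. Split the states at these positions as $(p,q)$ and $(p',q')$. Write $(f_1,h_1)$ for the lower part of $\Sigma$ and $(f_2,h_2)$ for its upper part.

**Lower states.** The state $p'$ is updated from $p'$ and $x$ alone. Hence the $p'$-component of $\Gamma$ is a quotient of $\Sigma$. Lemma 5 gives $p'=\gamma_1(p)$.

**Upper states.** The direct terms of the layers of $\Sigma'$ are $d\times d$ matrices with product $D$. Each is therefore invertible, and $\Sigma'$ has an inverse stack. The identities of Lemma 2 show that $\Gamma$ also conjugates the two inverses.

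In the inverse of $\Sigma'$, the state $q'$ is updated from $q'$ and $y$ alone. Lemma 5, applied to $\Sigma^\times$, gives $q'=\gamma_2(q)$.

**Streams.** Let $u=h_1(p,x)$. Since $\partial_xh_1$ is invertible, we may use $(p,q,u)$ as local coordinates in place of $(p,q,x)$. In these coordinates, $x=h_1^\times(p,u)$ and $y=h_2(q,u)$. The stream of $\Sigma'$ can be computed from below or from above:
$$u'=h'_1\big(\gamma_1(p),h_1^\times(p,u)\big)=(h'_2)^\times\big(\gamma_2(q),h_2(q,u)\big).$$
The first expression does not depend on $q$, and the second does not depend on $p$. Hence $u'=\psi(u)$. Its derivative $\partial_xh'_1(\partial_xh_1)^{-1}$ is invertible. This proves statement 2.

**Layers.** If all layer sizes coincide, apply the argument at every position. Then $s'^l$ is a function of $(s^1,\dots,s^l)$, and also a function of $(s^l,\dots,s^L)$. Thus $s'^l=\Gamma_l(s^l)$, and each $\Gamma_l$ is a local diffeomorphism because $\Gamma$ is.

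As $(s,x)$ varies, $(s^l,u^{l-1})$ fills a neighborhood of the origin. The conjugacy and the stream identities therefore give (1). $\square$

### A.3 Proof of Theorem 2

Call the first and second derivatives of the layers at rest the *jet* of the stack. The jet is analytic on the connected parameter set, and a nonzero analytic function vanishes only on a null set. It therefore suffices to find finitely many polynomials in the jet and $1/\det D$ with two properties: their joint nonvanishing implies rigidity, and each is nonzero at some parameter value.

**Regularity.** When $\det D\ne0$, regularity means that $\det(zI-A)\det(zI-A^\times)$ has nonzero constant term and nonzero discriminant.

Set $V=0$ in every MLP. Choose the mixers successively as in Definition 4, with factors $\rho_1,\dots,\rho_L$ and a common $\varepsilon$. For generic $\rho_l$, all poles are distinct. Moreover, no ratio of two poles is a pole, because ratios are homogeneous of degree zero in $(\rho_l)$ while poles have degree one.

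The zeros of a layer are the eigenvalues of $(I+\varepsilon UK)^{-1}\rho\Lambda$. With eigenvectors normalized by $\ell r=1$, the zero near a pole $\lambda$ is
$$\lambda(1-\varepsilon\,\ell UKr)+O(\varepsilon^2).$$
For small $\varepsilon>0$, the stack is therefore regular. By continuity, no ratio of two poles, or of two zeros, is a pole or a zero. Call this parameter value $\theta_0$.

**A polynomial that certifies edges.** Fix real vectors $\alpha,\beta\in\mathbb R^N$ and $e\in\mathbb R^d\setminus\{0\}$. Define
$$s=\lambda\operatorname{adj}(\mu I-\lambda A)Be,\qquad x=\det(\mu I-\lambda A)\,e,$$
$$\chi(\lambda,\mu)=\alpha^\top\operatorname{adj}(\mu I-A)\;\partial^2f\big[(\operatorname{adj}(\lambda I-A)\beta,0),(s,x)\big].$$
For $\lambda\ne0$, the pair $(s,x)$ satisfies the first condition of (2). At simple poles, $\operatorname{adj}(\lambda I-A)\beta$ is a multiple of $r_\lambda$, and $\alpha^\top\operatorname{adj}(\mu I-A)$ is a multiple of $\ell_\mu$. Hence, in a regular stack, $\chi(\lambda,\mu)\neq0$ implies $\lambda\to\mu$.

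Let $X_l$ be the product of $\chi(\lambda,\mu)$ over all poles $\lambda$ of layer $l$ and $\mu$ of layer $l+1$. It is symmetric in each group of poles, so it is a polynomial in the jet. Choose $\alpha,\beta$ so that all the eigenvector multiples above are nonzero at $\theta_0$.

**Nonvanishing.** Start from $\theta_0$. In coordinates centered at rest, replace the MLP of layer $l$ by
$$m(v)=v+c\,(w^\top v)^2,\qquad c,w\in\mathbb R^d.$$
This changes neither the resting state nor the linearization. Use subscripts 1 and 2 for the parts of the stack below and above this map. By the chain rule, the coefficient in (2) changes by
$$2\,(\ell_2B_2c)\,(w^\top C_1r_1)\,\big(w^\top G_1(\mu/\lambda)\,x\big).\tag{5}$$
Here $r_1$ is the lower component of $r_\lambda$, which is an eigenvector of $A_1$. Likewise, $\ell_2$ is the upper component of $\ell_\mu$, which is a left eigenvector of $A_2$.

Lemma 1 gives $\ell_2B_2\ne0$ and $C_1r_1\ne0$. Since $\mu/\lambda$ is neither a pole nor a zero, we also have $x\ne0$ and $G_1(\mu/\lambda)x\ne0$. Thus (5) is a nonzero homogeneous cubic in $(c,w)$. Every factor of $X_l$ is then a nonzero polynomial in $(c,w)$, and we can choose real $c,w$ with $X_l\neq0$.

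This jet is a limit of jets of actual networks. Choose $b_0$ with $\sigma''(b_0)\ne0$, let $\bar v$ be the resting input of the MLP in the original coordinates, and use the single neuron
$$\frac{2\eta^2c}{\sigma''(b_0)}\;\sigma\!\Big(b_0+\eta^{-1}w^\top\partial\nu(\bar v)^{-1}\big(\nu(v)-\nu(\bar v)\big)\Big).$$
As $\eta\to0$, its value and first derivative at $\bar v$ tend to zero, and its second derivative tends to $2c\otimes w\otimes w$. The resting states and jets of the later layers converge by continuity. Hence $X_l\ne0$ for small $\eta\neq0$.

**The inverse.** The jet of $\Sigma^\times$ is polynomial in the jet of $\Sigma$ and $1/\det D$. In $\Sigma^\times$, the inserted map lies between the inverted upper and lower parts, and equals
$$m^{-1}(v)=v-c\,(w^\top v)^2+O(\|v\|^3).$$
The same argument therefore applies, with poles replaced by zeros and $c$ by $-c$. $\square$

### A.4 Proof of Theorem 3

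**Architecture.** In a diagonal stack with simple nonzero poles, every edge leads to a strictly higher layer. To see this, note that $r_\lambda$ vanishes below the layer of $\lambda$, and $\ell_\mu$ vanishes above the layer of $\mu$. Consider the function $\ell_\mu\,\partial_sf(s,x)\,r_\lambda$. If $\mu$ lies in a lower layer than $\lambda$, it vanishes identically by triangularity. If $\mu\ne\lambda$ lie in the same layer, it vanishes identically by diagonality. The coefficient in (2) is a derivative of this function.

By Lemmas 2 and 3, the two stacks have the same pole graph. Each pole of layer $l$ of $\Sigma$ is the $l$-th vertex of a path with $L$ vertices. The layer index in $\Sigma'$ strictly increases along this path and is at most $L$. So $\Sigma'$ has $L$ layers, and the pole belongs to its $l$-th layer. The layer sizes coincide, and Theorem 1 gives (1).

**Units.** Fix a layer and drop its index. Let $a(u)$ be its diagonal matrix of forget gates, and let $\psi$ be the change of coordinates on its input. Differentiating (1) in $s$ gives
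$$\partial\Gamma(f(s,u))\,a(u)=a'(\psi(u))\,\partial\Gamma(s).\tag{6}$$
The poles are simple, so (6) at rest shows that $\partial\Gamma(0)$ is diagonal after reindexing the units. Since $a(u)$ is invertible near rest, (6) carries diagonality from $s$ to $f(s,u)$. The layer is controllable by Lemma 1, so $\partial\Gamma(s)$ is diagonal on a neighborhood of the origin.

By symmetry of second derivatives, the only entries of $\partial^2\Gamma(s)$ that can be nonzero are those with all three indices equal. Call them $c_i(s)$. Differentiating $\Gamma(a(0)s)=a'(0)\Gamma(s)$ twice and iterating gives
$$c_i(s)=\lambda_i\,c_i(a(0)s)=\lambda_i^t\,c_i(a(0)^ts).$$
All poles have modulus less than one, so letting $t\to\infty$ gives $c_i=0$. Thus $\Gamma$ is affine and diagonal, and (6) gives $a'\circ\psi=a$.

**Streams.** For a time-invariant layer, (1) at $s=0$ says that $U'\psi(u)-\partial\Gamma\,Uu$ is constant. For sigmoid gates, equality of the gates says that $U'\psi(u)-Uu$ is constant. In either case, differentiating shows that $U'$ has rank $d$. Applying a left inverse of $U'$ shows that $\psi$ is affine.

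**Global validity.** The conjugacy of the full state spaces is now affine, so it is defined everywhere. For analytic layers, the conjugacy identities, the equalities of gates and the affine relations between streams are analytic identities in $(s,x)$. They hold near rest, and hence everywhere. $\square$

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** Both stacks converge to rest under zero input, so they agree. For almost all parameters, the first stack is rigid and every $U$ is injective. Moreover, in each MLP the columns $V_j$ are nonzero, and the rows $w_j^\top$ of $W$ are nonzero and pairwise nonparallel.

Work in the original, untranslated coordinates. By Theorem 3 and analyticity, (1) holds everywhere, with
$$\Gamma_l(s)=T_ls+\delta_l,\qquad \psi_l(u)=P_lu+q_l.$$
After reindexing, $T_l$ is diagonal. Also $P_0=P_L=I$ and $q_0=0$.

In block $l$, the state equation gives
$$\Lambda'=\Lambda,\qquad U'P_{l-1}=T_lU,\qquad (I-\Lambda)\delta_l=U'q_{l-1}.$$
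Since $\Lambda$ is invertible, the updated state $s$ and the input $u$ vary independently. Put $\tilde q_l=q_{l-1}+K'\delta_l$. The output equation reads
$$m'(P_{l-1}u+K'T_ls+\tilde q_l)=P_l\,m(u+Ks)+q_l.\tag{7}$$
The Jacobian of $m$ is invertible at rest. Comparing the derivatives in $u$ and in $s$ there gives $K'T_l=P_{l-1}K$.

Now set $s=0$ in (7). We use a standard fact about ridge functions (Diaconis and Shahshahani, 1984). If a sum of smooth ridge functions in pairwise nonparallel directions is a polynomial, then each summand is a polynomial. Indeed, one can remove every other summand by a directional derivative that does not annihilate the chosen direction.

Group the neurons in (7) by direction. Since $\sigma$ is not a polynomial, each neuron on the right has a parallel partner on the left. The numbers of neurons are equal, so this is a bijection, and we reindex accordingly.

Write $\tau=w_j^\top u+b_j$, and let $\alpha\tau+\beta$ be the partner's preactivation, with $\alpha\ne0$. The difference of the two neurons is a polynomial in $\tau$. Its second derivative tends to zero at infinity, so
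$$\alpha^2V'_j\,\sigma''(\alpha\tau+\beta)=P_lV_j\,\sigma''(\tau).$$
For each of the three activations, $\sigma''$ is even and decays at least exponentially. Thus $|\sigma''|$ normalizes to a probability density with mean zero and finite positive variance. Comparing means and variances gives $\beta=0$ and $\alpha=\pm1$. It follows that $V'_j=P_lV_j$.

Let $S_l$ be the set of neurons with $\alpha=-1$. All three activations satisfy $\sigma(-\tau)=\sigma(\tau)-\tau$. The linear terms of (7) therefore give
$$P_{l-1}=P_l\Big(I+\sum_{j\in S_l}V_jw_j^\top\Big).$$
Since $P_0=P_L$, we obtain
$$\prod_{l=1}^L\det\Big(I+\sum_{j\in S_l}V_jw_j^\top\Big)=1.$$
Unless every $S_l$ is empty, this is a nontrivial polynomial equation in the parameters of the first stack. There are finitely many choices of the sets $S_l$. Outside a null set, they are therefore all empty, and every $P_l$ equals $I$.

The constant terms of (7) now give $q_l=\tilde q_l$. Starting from $q_0=0$, induction gives $\delta_l=0$ and $q_l=0$. Hence $\Lambda'=\Lambda$, $U'=T_lU$, $K'=KT_l^{-1}$, and the MLP weights coincide. $\square$

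**Corollary 2.** For a regular stack, the Hautus test shows that the scalar system is controllable and observable for almost all $e,o$. In Appendix A.3, the witnesses for the edges have $x$ proportional to an arbitrary fixed $e\ne0$. By Fubini's theorem, the scalar system is therefore chained for almost all parameters and $e$.

Lemmas 2 and 3 identify its pole graph with that of the competing stack. The path argument of Appendix A.4 does not use the stream widths, so it gives the claim. $\square$

### A.6 Proof of Theorem 4

All maps are represented by Taylor polynomials of order $k$, without constant terms, in $O(Nd)$ variables. For fixed $k$, composing them, inverting them and solving linear equations for their coefficients take polynomially many operations.

**Realization.** The data provide $\Phi=O\circ R$, as well as $O(f(R(\omega),x))$ and $h(R(\omega),x)$. Since $\partial\Phi$ has rank $N$, Gaussian elimination gives linear maps $\iota:\mathbb R^N\to\mathbb R^{Nd}$ and $\jmath:\mathbb R^{Nd}\to\mathbb R^N$ with $\jmath\,\partial\Phi\,\iota$ invertible.

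Then $R\circ\iota$ is a local diffeomorphism. In the coordinates $s=R(\iota z)$, the system is
$$(z,x)\mapsto(\jmath\circ\Phi\circ\iota)^{-1}\big(\jmath\,O(f(R(\iota z),x))\big),\qquad (z,x)\mapsto h(R(\iota z),x).$$
Both maps are computable from the data, and so is the inverse system. We work in these coordinates from now on.

**Assigning poles and zeros.** Compute the two pole graphs from (2). By Lemma 3, they are the graphs of $\Sigma$ and $\Sigma^\times$. For a diagonal stack, the layer of a pole is the number of vertices on a longest path ending at it, which gives the layer sizes.

The poles above layer $l$ form a closed set, by Lemma 3. Any other pole reaches itself and all of them. Thus the poles above layer $l$ are exactly those that reach at most $N-N_l$ poles. Let $E_l$ be the corresponding real invariant subspace. Treat the zeros in the same way.

**Quotients.** Choose a linear complement $F_l$ of $E_l$. Solve for a polynomial map $\pi_l$ of degree at most $k$, with values in $F_l$, that is the identity on $F_l$ and satisfies (4), with $E=E_l$, to order $k-1$ in $\omega$. These equations are linear in the coefficients of $\pi_l$.

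The Taylor polynomial of the true quotient, normalized on $F_l$, is a solution. It is the only one. Indeed, since $\partial R$ is onto and $A^NE_l=E_l$, the lowest-degree part of the difference of two solutions is constant along $E_l$. It also vanishes on $F_l$, so it is zero. Compute $\pi_l^\times$ from the inverse system in the same way.

**Layers.** The map $\Psi_l=(\pi_l,\pi_l^\times)$ is a local diffeomorphism. The map $z\mapsto\Psi_l^{-1}(\pi_l(z),0)$ resets the layers above $l$ to rest. The map $z\mapsto\Psi_l^{-1}(0,\pi_l^\times(z))$ resets the first $l$ layers. Composing such maps gives the retraction $Q_l$ that resets every layer except $l$.

Put $\kappa=h(0,\cdot)$. On the image of $Q_l$, with the linear projection $\partial Q_l$ as a chart, define
$$\hat f^l(z,u)=Q_l(f(z,u)),\qquad \hat h^l(z,u)=\kappa^{-1}(h(z,u)),$$
omitting $\kappa^{-1}$ when $l=L$.

To check these formulas, let $\kappa_l=h^l(0,\cdot)\circ\dots\circ h^1(0,\cdot)$, so that $\kappa_0=\mathrm{id}$ and $\kappa_L=\kappa$. When all other layers are at rest, layer $l$ receives $\kappa_{l-1}(u)$, and the layers above it apply $\kappa\circ\kappa_l^{-1}$ to its output. Hence $(\hat f^l,\hat h^l)$ satisfies (1), with $\psi_l=\kappa_l^{-1}$ for $l<L$ and $\psi_L=\mathrm{id}$. The constructed stack is equivalent to $\Sigma$. $\square$
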